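# Order-Optimal Edge Thresholds for Global Minimizers in Isotropic Image Restoration with Slowly Growing Concave Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how small a nonzero gradient can be in an image restored by least squares with an isotropic concave penalty. For a class of smooth, slowly growing potentials, we bound the nonzero gradients of global minimizers from below, explicitly and independently of the data. The bound is optimal in the worst case up to an absolute factor. For an image with $p$ pixels, regularization weight $\beta$ and an observation operator of norm at most one, the potential $t^\alpha$ with $0<\alpha\le 1/4$ has a threshold of exact order $(\beta/p)^{1/(2-\alpha)}$. For $\alpha t/(1+\alpha t)$ and $\log(1+\alpha t)$, no threshold exists when $\beta\alpha^2/p$ is small, and we find its order when this ratio is large. Local minimizers satisfy a bound that also involves the radius of the neighborhood on which they are minimal. For $t^\alpha$ with $1/4<\alpha<1$, we obtain for global minimizers a bound polynomial in $1/p$, which we do not claim to be optimal.

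**Index Terms**—Edge recovery, global minimizers, image restoration, isotropic regularization, nonconvex nonsmooth regularization, thresholding.

## I. INTRODUCTION

In many imaging problems, an $n\times m$ image $\mathbf f\in\mathbb R^p$, $p=mn$, has to be estimated from a noisy version $\mathbf g\in\mathbb R^q$ of $H\mathbf f$. The matrix $H\neq0$ may describe a blur or a tomographic projection. A standard estimate is a minimizer $\hat{\mathbf f}$ of the energy

$$J(\mathbf f)=\|H\mathbf f-\mathbf g\|^2+\beta\sum_{i\in I}\varphi(\|\mathrm D_i\mathbf f\|).\tag{1}$$

Here $\beta>0$, $I$ is the set of pixels, and $\varphi$ is a potential function (PF). Unmarked norms are Euclidean for vectors and spectral for matrices. Throughout, $\mathrm D_i$ is the discrete gradient: for $i=(k,l)$,

$$\mathrm D_i\mathbf f=\big(\mathbf f[k+1,l]-\mathbf f[k,l],\ \mathbf f[k,l+1]-\mathbf f[k,l]\big),$$

where a neighbor outside the image is replaced by $i$ itself. These three pixels form the *stencil* of $i$.

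### A. Concave Potentials and Edge Thresholds

Concave PFs are valued because their minimizers tend to satisfy

$$\text{either}\quad \mathrm D_i\hat{\mathbf f}=0\quad\text{or}\quad\|\mathrm D_i\hat{\mathbf f}\|\ge\theta,\qquad\forall i\in I.\tag{2}$$

For anisotropic energies, in which $\varphi$ acts on scalar differences, such results go back to Nikolova [4]. Chen, Ng and Zhang [1] gave computable thresholds under box constraints.

The isotropic energy (1) was considered by Nikolova, Ng and Tam [5, Th. 2]. They state (2) for local minimizers, with $\theta$ determined, for smooth PFs, by

$$\frac{\varphi''(\theta)}{\theta}=-\frac{2\max\{1,\kappa^{-3}\}\,\|H\hat{\mathbf f}\|^2}{\beta K}.$$

Here $K$ is the number of nonzero gradients of $\hat{\mathbf f}$ and $\kappa$ is the smallest of their norms. This $\theta$ therefore depends on the quantity it is meant to bound.

Uniform thresholds for local minimizers of isotropic models were later proved by Zeng and Wu, for non-Lipschitz PFs [8] and under box constraints [9]. Related bounds hold for the iterates of support shrinking algorithms [3], and [6] reviews this literature. To our knowledge, the size of the best threshold for (1), as a function of $p$ and $\beta$, has not been determined.

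We determine it up to an absolute factor for global minimizers, under assumptions H1 and H2 and the parameter condition (4) below. The assumptions cover small powers and the two Lipschitz PFs listed in [5], including the one used in its deblurring and tomography experiments. Unlike [5], we treat only the discrete gradient and PFs without kinks away from zero. Section II states the results and Section III explains the method. Section IV lists what remains open, and the proofs are in the Appendix.

## II. EDGE THRESHOLDS FOR THE MINIMIZERS OF $J$

We use the following assumptions.

**H1:** $\varphi$ is continuous and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. On $(0,\infty)$ it is positive and $\mathcal C^2$, and $\varphi''$ is nonpositive and nondecreasing.

**H2:** There is $\tau\ge0$ such that $4t\varphi'(t)\le\varphi(t)$ for all $t>\tau$. We always take the least such $\tau$.

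Under H1, $\varphi$ is subadditive, $\varphi(t)/t$ is nonincreasing, and $\varphi(t)/t^2$ decreases strictly from $\infty$ to $0$. The function

$$\omega(t)=\frac{\varphi(t)-t\varphi'(t)}{t^2}=\int_0^1u\,|\varphi''(ut)|\,du,$$

familiar from scalar thresholding, is continuous and nonincreasing. H2 says that $\varphi(t)/t^{1/4}$ is nonincreasing beyond $\tau$, and it implies $\varphi'(t)\to0$ as $t\to\infty$. Table I gives examples.

**TABLE I.** PFs satisfying H1 and H2. The number $\tau_1$ is the positive root of $(1+u)\log(1+u)=4u$.

| | $\varphi(t)$ | $\tau$ | $\omega(t)$ |
|---|---|---|---|
| (f1) | $t^\alpha$, $0<\alpha\le\frac14$ | $0$ | $(1-\alpha)t^{\alpha-2}$ |
| (f2) | $\frac{\alpha t}{1+\alpha t}$, $\alpha>0$ | $3/\alpha$ | $\frac{\alpha^2}{(1+\alpha t)^2}$ |
| (f3) | $\log(1+\alpha t)$, $\alpha>0$ | $\tau_1/\alpha$ | $t^{-2}\big(\log(1+\alpha t)-\frac{\alpha t}{1+\alpha t}\big)$ |

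We call $\hat{\mathbf f}$ a *minimizer of radius* $R\in(0,\infty]$ if $J(\hat{\mathbf f})\le J(\hat{\mathbf f}+v)$ whenever $\|v\|_\infty\le R$. Every local minimizer has some radius, and global minimizers have radius $\infty$. Put

$$\Lambda=p\left(\frac{\|H\|^2}{\beta}+\frac{\varphi(R)}{R^2}\right),\tag{3}$$

where the last term is zero if $R=\infty$.

**Theorem 1:** Let H1 and H2 hold, let $\mathbf g$ be arbitrary, and let $\hat{\mathbf f}$ be a minimizer of $J$ of radius $R$. Suppose that

$$\tau=0,\qquad\text{or}\qquad \tau>0\ \text{ and }\ \omega(\tau)\ge2^{41}\Lambda.\tag{4}$$

Then (2) holds for the unique $\theta>0$ such that

$$\varphi(\theta)/\theta^2=100\,\Lambda.\tag{5}$$

If $R=\infty$, every nonzero $t=\|\mathrm D_i\hat{\mathbf f}\|$ also satisfies

$$\frac{\varphi(t)-3.88\,t\varphi'(t)}{t^2}\le\frac{p\|H\|^2}{\beta}.\tag{6}$$

No condition on the kernel of $H$ is needed. The proof is in Appendix C. The next theorem, proved in Appendix D, is a converse.

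**Theorem 2:** Let H1 hold, with $\varphi'(t)\to0$ as $t\to\infty$. Let $H$ be the identity and $m\ge6$. If $t>0$ and $8\beta\omega(t)<p$, then for every $\varepsilon>0$ there are data $\mathbf g$ for which every global minimizer of $J$ has a gradient whose norm is within $\varepsilon$ of $t$.

Fix $\varphi,\beta,n,m$. Let $\theta^*$ be the infimum of the nonzero gradient norms of global minimizers, over all data and all $H$ with $\|H\|\le1$. This is the best uniform threshold.

**Corollary 1:** Let H1 and H2 hold and $m\ge6$. If (4) holds with $\Lambda=p/\beta$, and $\theta$ solves (5) with this $\Lambda$, then

$$\theta\le\theta^*\le46\,\theta.\tag{7}$$

For the PFs of Table I we have the following.

i) For (f1) and every $\beta>0$,
$$\left(\frac{(1-3.88\alpha)\beta}{p}\right)^{\frac1{2-\alpha}}\le\theta^*\le\left(\frac{8(1-\alpha)\beta}{p}\right)^{\frac1{2-\alpha}}.$$

ii) For (f2) and (f3), $\theta^*=0$ if $\beta\alpha^2\le p/8$. There is an absolute constant $C$ such that (7) holds if $\beta\alpha^2\ge Cp$. In the latter case, for (f2),
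$$\sqrt{3\beta/(400p)}\le\theta^*\le\sqrt{8\beta/p}.$$

So for a fixed PF (f2) or (f3) and a fixed $\beta$, no data-independent threshold exists on large images, even for global minimizers.

**Example 1:** The term $\varphi(R)/R^2$ cannot be removed from (3). Let $H$ be the identity and $m$ be even. Consider the image equal to $0$ on its left half and to $t>0$ on its right half. If $2\beta|\varphi''(t)|<m$, it is a local minimizer for suitable data (Appendix E). For (f2) we have $|\varphi''(t)|\le2/(\alpha t^3)$, so any prescribed $t$ occurs once $\alpha$ is large. By contrast, the lower bound for global minimizers in Corollary 1(ii) does not decrease with $\alpha$.

Without H2 we prove a weaker estimate (Appendix F).

**Theorem 3:** Let H1 hold and let $\hat{\mathbf f}$ be a minimizer of radius $R$. For every nonzero $t=\|\mathrm D_i\hat{\mathbf f}\|$ and every finite $s\in(0,R]$,

$$\varphi'(t)\le\sqrt2\,p\left(\frac{\varphi(\sqrt2s)}{s}+\frac{\|H\|^2s}{\beta}\right).$$

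In particular, for $\varphi(t)=t^\alpha$ with $0<\alpha<1$, global minimizers satisfy (2) with

$$\theta=\left(\frac{\beta}{\|H\|^2}\right)^{\frac1{2-\alpha}}\left(\frac{\alpha}{4p}\right)^{\frac1{1-\alpha}}.$$

## III. METHOD OF PROOF

### A. Comments on Earlier Arguments

The usual method inserts a test direction into a first- or second-order optimality condition [4]–[6]. In the anisotropic case, every term with a nonzero difference has nonpositive curvature. In (1), the map $z\mapsto\varphi(\|z\|)$ has curvature $\varphi'(\|z\|)/\|z\|\ge0$ orthogonally to $z$. Strong edges can therefore stabilize weak ones. The proof in [5] avoids this curvature by moving along $\hat{\mathbf f}$ itself, which is why its threshold depends on $\hat{\mathbf f}$.

### B. Our Approach

We use finite changes of the gray levels. All values within distance $r$ of a level $\lambda$ are replaced by $\lambda$, and the resulting inequalities are integrated against

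$$d\mu(r)=2r^{-3}\,dr.$$

With this measure, each pixel contributes a bounded amount to the data term, however many scales the image contains.

Given $\hat{\mathbf f}$, write $z_i=\mathrm D_i\hat{\mathbf f}$, $t_i=\|z_i\|$ and $\hat I_1=\{i:t_i>0\}$. For $i\in\hat I_1$, put $\nu_i=z_i/t_i$ and

$$B_i(v)=\varphi(\|z_i+\mathrm D_iv\|)-\varphi(t_i)-\varphi'(t_i)\langle\nu_i,\mathrm D_iv\rangle.$$

The first lemma eliminates the data. As in [4], [5], it uses directions that preserve the zero gradients.

**Lemma 1:** Let H1 hold and let $\hat{\mathbf f}$ be a minimizer of radius $R$. Let $v[i]=h(\hat{\mathbf f}[i])$ for some function $h:\mathbb R\to\mathbb R$, with $\|v\|_\infty\le R$. Then

$$\sum_{i\in\hat I_1}B_i(v)\ge-\frac{\|H\|^2}{\beta}\|v\|^2.\tag{8}$$

Moreover, for $i\in\hat I_1$ and $\zeta=z_i+\mathrm D_iv$,

$$B_i(v)=\varphi(\|\zeta\|)-\varphi'(t_i)\langle\nu_i,\zeta\rangle-t_i^2\omega(t_i),\tag{9}$$

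$$B_i(v)\le\varphi'(t_i)\big(\|\zeta\|-\langle\nu_i,\zeta\rangle\big)\le\frac{\varphi'(t_i)}{2t_i}\|\mathrm D_iv\|^2,\tag{10}$$

$$B_i(v)\le\varphi(\|\mathrm D_iv\|)-\varphi'(t_i)\langle\nu_i,\mathrm D_iv\rangle.\tag{11}$$

The second lemma is the main estimate. It bounds the cost of turning a gradient while its stencil is only partly flattened. Under H2, this cost is smaller than the gain from flattening the stencil completely, provided $t_i\ge\tau$.

Let $T_ry=y$ if $|y|>r$, and $T_ry=0$ otherwise. The map $T_r$ is nondecreasing.

**Lemma 2:** Let $y_0,y_1,y_2$ be real numbers, not all equal, and let $\rho=\max_k|y_k|$. Put $z(r)=(T_ry_1-T_ry_0,\ T_ry_2-T_ry_0)$, $z=z(0)$ and $t=\|z\|$. Then

$$\int_0^\rho\left(\|z(r)\|-\frac{\langle z,z(r)\rangle}{t}\right)d\mu(r)\le2.88\,\frac{t}{\rho^2}.\tag{12}$$

## IV. CONCLUDING REMARKS

Under H1, H2 and (4), the best data-independent edge threshold for global minimizers of (1) is determined up to an absolute factor. Three limitations remain.

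For $t^\alpha$ with $1/4<\alpha<1$, Theorems 2 and 3 only place $\theta^*$ between constant multiples of $p^{-1/(1-\alpha)}$ and $p^{-1/(2-\alpha)}$. The constant $2^{41}$ in (4) suffices to identify the order of the transition for (f2) and (f3), but is far too large to guide the choice of parameters. Finally, our bound for local minimizers depends on their radius, and we have not determined the optimal form of this dependence.

## APPENDIX

### A. Proof of Lemma 1

If $t_i=0$, then $\hat{\mathbf f}$ is constant on the stencil of $i$, so $\mathrm D_iv=0$. Hence $u\mapsto J(\hat{\mathbf f}+uv)$ is differentiable at its local minimizer $u=0$, and its derivative there is zero. Subtracting this derivative gives

$$0\le J(\hat{\mathbf f}+v)-J(\hat{\mathbf f})=\|Hv\|^2+\beta\sum_{i\in\hat I_1}B_i(v),$$

which yields (8). Identity (9) follows from the definition of $\omega$. The first inequality in (10) follows from concavity, and the second from $2t_i\|\zeta\|\le\|\zeta\|^2+t_i^2$. Monotonicity and subadditivity give (11). ∎

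### B. Proof of Lemma 2

We first show that, for $c,s\ge0$ with $c^2+s^2=1$,

$$G:=\frac{2c(s+c)(s+2c)}{1+c}\le2.88.\tag{13}$$

Since $sc\le s^2+c^2/4$, the numerator is at most $8c-2.5c^3$. This concave function lies below its tangent $3.2c+2.56$ at $c=0.8$. The tangent is at most $2.88(1+c)$ for $c\le1$.

Inequality (12) is invariant under multiplication of all $y_k$ by a nonzero number, and under exchange of $y_1$ and $y_2$. So we may suppose that the three values are $x,y,1$ in some order, with $|x|\le|y|\le1$. The integrand is nonnegative, so by Fatou's lemma it suffices to treat $0<|x|<|y|<1$. Put $d=1-x/y\in(0,2)$.

The vector $z(r)$ equals $z$ for $r<|x|$. Denote its values on $[|x|,|y|)$ and $[|y|,1)$ by $z'$ and $z''$. In each of the three cases below, $\langle z,z'\rangle$ and $\langle z,z''\rangle$ are positive, and

$$\det(z,z')^2=x^2(1-y)^2,\qquad\det(z,z'')^2=(y-x)^2.$$

We use the identity

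$$\|\zeta\|-\frac{\langle z,\zeta\rangle}{t}=\frac{\det(z,\zeta)^2}{t\,(t\|\zeta\|+\langle z,\zeta\rangle)}.$$

The two intervals have $\mu$-measures $x^{-2}-y^{-2}$ and $y^{-2}-1$. Since $t\|z'\|\ge\langle z,z'\rangle$, the integral in (12) is at most $t(Q_1+Q_2)$, where

$$Q_1=\frac{d(2-d)(1-y)^2}{2t^2\langle z,z'\rangle},\qquad Q_2=\frac{d^2(1-y^2)}{t^2\,(t\|z''\|+\langle z,z''\rangle)}.$$

It remains to show $Q_1+Q_2\le2.88$.

*Case 1: $y_0=1$.* Here $z=(x-1,y-1)$, $z'=(-1,y-1)$ and $z''=(-1,-1)$. Thus

$$\langle z,z'\rangle=1-x+(1-y)^2,\qquad Q_2\le\frac{d^2(1-y^2)}{2t^2(2-x-y)}.$$

If $y<0$, then $t\ge1-y\ge1$, so $Q_1\le1/2$ and $Q_2\le2$.

If $y>0$, then $1-x=1-y+dy$ is at least $1-y$ and at least $\min\{1,d\}$. The latter number is at least $d/2$ and at least $d(2-d)/2$. Hence $Q_1\le(1-y)^2/t^2\le1/2$ and $Q_2\le d^2(1+y)/(4t^2)\le2$.

*Case 2: $y_0=y$.* Put $w=1-y$. Then $z=(-dy,w)$, $z'=(-y,w)$, $z''=(0,1)$ and $\langle z,z'\rangle=dy^2+w^2$.

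If $y<0$, then $t\ge w\ge1$, so $Q_1+Q_2\le d(2-d)/2+d^2/2\le2$.

If $y>0$, write $dy=ts$ and $w=tc$. From $y+w=1$ we get

$$1\le(dy^2+w^2)(1+1/d),\qquad \frac dt=s+dc,\qquad \frac{d(1+y)}t=2s+dc,$$

the first by the Cauchy–Schwarz inequality. Therefore

$$Q_1+Q_2\le\frac{(2-d)(1+d)c^2}{2}+\frac{c(s+dc)(2s+dc)}{1+c}.$$

For fixed $c$ and $s$, the derivative of the right side in $d$ is

$$c^2\left(\frac12+\frac{3s-d(1-c)}{1+c}\right).$$

It is nonnegative on $[0,2]$ because $1-c\le s$. At $d=2$ the right side equals $G$, and (13) applies.

*Case 3: $y_0=x$.* Put $w=1-x=1-y+dy$. Then $z=(dy,w)$, $z'=(y,1)$, $z''=(0,1)$ and $\langle z,z'\rangle=dy^2+w$.

Let $y>0$. If $d\ge1$, then $t\ge w\ge1$, and again $Q_1+Q_2\le d(2-d)/2+d^2/2\le2$. If $d<1$, then $t\ge w\ge\max\{d,1-y\}$, so $Q_1\le1$ and $Q_2\le1$.

Let $y<0$, and write $d|y|=ts$ and $w=tc$. Then

$$1-y=t(s+c),\qquad 1+y\le tc,\qquad t(s+2c)=2+(2-d)|y|\ge2.$$

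Also $\langle z,z'\rangle=1+dy^2-(d-1)|y|\ge3/4$. This is clear for $d\le1$, and follows from $y^2-|y|\ge-1/4$ for $d>1$. Consequently

$$Q_1\le\tfrac43d(2-d),\qquad Q_2\le\frac{d^2c(s+c)}{t(1+c)}\le\frac{d^2G}{4}\le0.72\,d^2.$$

Thus $Q_1+Q_2\le1.44\,d(2-d)+0.72\,d^2=2.88-0.72(2-d)^2$. ∎

### C. Proof of Theorem 1

Call $i\in\hat I_1$ *large* if $t_i\ge\tau$, and *small* otherwise. For $\lambda\in\mathbb R$, put $y=\hat{\mathbf f}-\lambda$ and $v_r=T_ry-y$, with $T_r$ applied to each entry. Then $\|v_r\|_\infty\le r$. Each nonzero entry of $y$ contributes $y[i]^2\mu([|y[i]|,\infty))=1$ to $\int_0^\infty\|v_r\|^2d\mu$. So (8) gives, for $0\le a<R$,

$$\sum_{i\in\hat I_1}F_i(a)\ge-\frac{p\|H\|^2}{\beta},\qquad F_i(a):=\int_a^RB_i(v_r)\,d\mu(r).\tag{14}$$

The integrals converge because $v_r=0$ for small $r$.

Let $\rho_i>0$ be the maximum of $|y|$ on the stencil of $i$, and put $z_i(r)=z_i+\mathrm D_iv_r$. For $r\ge\rho_i$ we have $z_i(r)=0$, so by (9)

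$$B_i(v_r)=-t_i^2\omega(t_i)\le0\qquad(r\ge\rho_i).\tag{15}$$

In Steps 1 and 2 we fix $i$ and omit it from the notation.

*Step 1: large indices.* By (10) and Lemma 2, whose integrand is nonnegative, the range $r<\rho$ contributes at most $2.88\,t\varphi'(t)/\rho^2$ to $F(a)$. It contributes nothing if $\rho\le a$. By (15), the range $r\ge\rho$ contributes

$$-t^2\omega(t)\left(\max\{\rho,a\}^{-2}-\max\{\rho,R\}^{-2}\right).$$

Since $t\le3\rho$, we have $t^2\omega(t)\le3\varphi(\rho)$, and hence $t^2\omega(t)/\max\{\rho,R\}^2\le3\varphi(R)/R^2$. Therefore

$$F(a)\le-\frac{\varphi(t)-3.88\,t\varphi'(t)}{\max\{\rho,a\}^2}+\frac{3\varphi(R)}{R^2}.\tag{16}$$

For a large index, H2 shows that the numerator is at least $0.03\,\varphi(t)$.

Steps 2 and 3 prove that there are no small indices. This is trivial if $\tau=0$, so assume $\tau>0$. Minimality of $\tau$ gives $4\tau\varphi'(\tau)=\varphi(\tau)$, and so $\omega(\tau)=3\varphi'(\tau)/\tau$. Put $A=2^{10}$ and $S=A\tau$. By H2, $\varphi(S)\le A^{1/4}\varphi(\tau)$. Hence

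$$\frac{\varphi(r)}{r}\le\frac{\varphi'(\tau)}{32}\quad(r\ge S),\qquad\frac{\varphi(S)}{S^2}\le\frac{\omega(\tau)}{96A}.\tag{17}$$

Moreover $R\ge4S$. Otherwise $\Lambda\ge\varphi(4S)/(4S)^2\ge2^{-24}\omega(\tau)$, contrary to (4).

*Step 2: small indices.* We claim that every small index satisfies

$$\frac1S\int_S^{2S}F(a)\,da\le\frac{\varphi(R)}{R^2}.\tag{18}$$

If $\rho\le S$, this follows from (15). Let $\rho>S$, and let $\sigma$ be the minimum of $|y|$ on the stencil. The three values of $y$ differ by at most $2t<2\tau$. They therefore have the same sign, and $\sigma\ge\rho-2t\ge\rho/2$. In particular, $\mu([\sigma,\rho])\le32t/\rho^3$.

For $r<\sigma$ we have $B(v_r)=0$. For $\sigma\le r<\rho$ we have $\|z(r)\|\le2\rho$. Since $T_r$ is monotone, corresponding components of $z$ and $z(r)$ have a nonnegative product. By (9) and $\varphi'(t)\ge\varphi'(\tau)$,

$$B(v_r)\le2\varphi(\rho)-\varphi'(\tau)\langle\nu,z(r)\rangle\le2\varphi(\rho).\tag{19}$$

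If $\rho>R$, this gives $F(a)\le64t\varphi(\rho)/\rho^3\le\varphi(R)/R^2$, and (18) follows. Assume now $\rho\le R$.

Consider a component $u$ of $z$. For $r$ in a subinterval of $[\sigma,\rho]$ of length $|u|$, exactly one of the two values defining $u$ is set to zero. On that subinterval, the corresponding component of $z(r)$ has the sign of $u$ and modulus greater than $r$. Summing over the two components,

$$\int_\sigma^\rho\langle\nu,z(r)\rangle\,d\mu\ge\sum_u\frac{u^2}{t}\cdot\frac2{\rho^2}=\frac{2t}{\rho^2}.$$

With (19) and (17), this yields

$$\int_\sigma^\rho B(v_r)\,d\mu\le\frac t{\rho^2}\left(\frac{64\varphi(\rho)}{\rho}-2\varphi'(\tau)\right)\le0.$$

Thus the range $r<\rho$ contributes a nonpositive amount to $F(a)$ unless $\sigma<a<\rho$. In that event it contributes at most $64t\varphi(S)/S^3$, by (19).

If no $a\in[S,2S]$ lies in $(\sigma,\rho)$, then (18) follows from (15). Otherwise $\rho<3S$, and such $a$ fill a fraction at most $2t/S$ of $[S,2S]$. Using (15) on $[3S,4S]$, together with $\omega(t)\ge\omega(\tau)$ and (17), we obtain

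$$\frac1S\int_S^{2S}F(a)\,da\le\frac{t^2}{S^2}\left(\frac{128\varphi(S)}{S^2}-\frac{7\,\omega(\tau)}{144}\right)\le0.$$

This proves (18).

*Step 3: exclusion of small indices.* Average (14) over $a\in[S,2S]$ and apply (16) and (18). For every $\lambda$,

$$\sum_{i\text{ large}}\frac{\varphi(t_i)}{\max\{\rho_i,2S\}^2}\le100\Lambda.$$

Let $E_i$ be the smallest closed interval containing the values of $\hat{\mathbf f}$ on the stencil of $i\in\hat I_1$. Its length satisfies $0<|E_i|\le2t_i$. If $i$ is large and $\lambda\in E_i$, then $\max\{\rho_i,2S\}\le2At_i$. Hence

$$\sum_{i\text{ large},\ \lambda\in E_i}\frac{\varphi(t_i)}{t_i^2}\le400A^2\Lambda.\tag{20}$$

Now apply Lemma 1 to $w_\lambda=S\,\mathbf 1_{\{\hat{\mathbf f}>\lambda\}}$. We have $\|\mathrm D_iw_\lambda\|^2\le2S^2$, and $\mathrm D_iw_\lambda=0$ for $\lambda\notin E_i$. For large $i$, (10) and H2 give $B_i(w_\lambda)\le S^2\varphi(t_i)/(4t_i^2)$. By (8) and (20),

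$$\sum_{i\text{ small}}B_i(w_\lambda)\ge-101A^2\Lambda S^2\qquad\text{for every }\lambda.\tag{21}$$

As in the coarea formula, $\int_{\mathbb R}\mathrm D_iw_\lambda\,d\lambda=Sz_i$. For small $i$, (11) and (17) therefore give

$$\int_{E_i}B_i(w_\lambda)\,d\lambda\le4t_i\varphi(S)-S\varphi'(\tau)t_i\le-\tfrac14S\varphi'(\tau)|E_i|.$$

Suppose that small indices exist, and let $E$ be the union of their intervals $E_i$. Integrate (21) over $E$ and use $0<|E|\le\sum_{i\text{ small}}|E_i|$. The result is $\varphi'(\tau)\le404A^2\Lambda S$, that is,

$$\omega(\tau)\le1212A^3\Lambda<2^{41}\Lambda.$$

This contradicts (4).

*Step 4: conclusion.* All indices in $\hat I_1$ are now large. Taking $a=0$ in (14) and (16) gives

$$\sum_{i\in\hat I_1}\frac{\varphi(t_i)-3.88\,t_i\varphi'(t_i)}{\rho_i^2}\le\frac{p\|H\|^2}{\beta}+\frac{3p\,\varphi(R)}{R^2}\le3\Lambda.$$

Every numerator is at least $0.03\,\varphi(t_i)$. Given $j\in\hat I_1$, choose $\lambda=\hat{\mathbf f}[j]$, so that $\rho_j\le t_j$, and keep only the term $j$. We obtain $\varphi(t_j)/t_j^2\le100\Lambda$, that is, $t_j\ge\theta$. For $R=\infty$ we also obtain (6). ∎

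### D. Proof of Theorem 2

We separate two large regions by a very bright line with a one-pixel opening. Subadditivity then reduces the problem to a scalar one, a device familiar in one dimension; see, e.g., [2], [7].

First, for all $\delta\in\mathbb R$,

$$\varphi(|\delta|)-\varphi(t)-\varphi'(t)(\delta-t)\ge-\omega(t)(\delta-t)^2.\tag{22}$$

For $\delta>0$, the left side is $(\delta-t)^2\int_0^1(1-u)\varphi''((1-u)t+u\delta)\,du$, and (22) follows because $\varphi''$ is nondecreasing. For $\delta\le0$, the left side is at least $-t^2\omega(t)$, which suffices.

Let $\ell=\lfloor(m-2)/2\rfloor$. Let $U$ consist of columns $1,\dots,\ell$, and $V$ of columns $\ell+3,\dots,2\ell+2$. Each has $N=n\ell\ge p/4$ pixels. Put

$$\Gamma=\{(k,\ell+2):k<n\},\qquad I_\Gamma=\{(k,l):k<n,\ l\in\{\ell+1,\ell+2\}\}.$$

Then $\mathrm D_i\mathbf 1_\Gamma\ne0$ exactly when $i\in I_\Gamma$. Let $\mathbf f^*$ equal $t$ on the columns $l\ge\ell+3$ and $0$ elsewhere. Outside $I_\Gamma$, its only nonzero gradient is at $i^*=(n,\ell+2)$, and has norm $t$. Define

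$$\mathbf g^*=\mathbf f^*+\frac{\beta\varphi'(t)}{2N}(\mathbf 1_V-\mathbf 1_U),\qquad J^*(\mathbf f)=\|\mathbf f-\mathbf g^*\|^2+\beta\sum_{i\notin I_\Gamma}\varphi(\|\mathrm D_i\mathbf f\|).$$

Let $\mathbf f=\mathbf f^*+e$, and let $\delta$ be the mean of $\mathbf f$ on $V$ minus its mean on $U$. Some pixel of $U$ and some pixel of $V$ differ in value by at least $|\delta|$. Join them by the path that follows their two columns and row $n$. Its steps are components of $\mathrm D_i\mathbf f$ for distinct $i\notin I_\Gamma$. By subadditivity, the sum in $J^*$ is at least $\varphi(|\delta|)$.

Since $\langle e,\mathbf 1_V-\mathbf 1_U\rangle=N(\delta-t)$, it follows that

$$J^*(\mathbf f^*+e)-J^*(\mathbf f^*)\ge\|e\|^2+\beta\big[\varphi(|\delta|)-\varphi(t)-\varphi'(t)(\delta-t)\big].\tag{23}$$

Also $(\delta-t)^2\le2\|e\|^2/N$. By (22), the right side of (23) is at least $\eta\|e\|^2$, where $\eta=1-2\beta\omega(t)/N>0$.

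Take $\mathbf g=\mathbf g^*+W\mathbf 1_\Gamma$ and put $\mathbf f_W=\mathbf f^*+W\mathbf 1_\Gamma$. Global minimizers of $J$ exist by coercivity. Write any of them as $\mathbf f_W+e$. Comparison with $\mathbf f_W$ gives

$$\eta\|e\|^2\le\beta\sum_{i\in I_\Gamma}\big[\varphi(\|\mathrm D_i\mathbf f_W\|)-\varphi(\|\mathrm D_i(\mathbf f_W+e)\|)\big].$$

The right side is at most $\beta p\,\varphi(2\|e\|)$. As $\varphi$ grows at most linearly, $e$ is bounded independently of $W$ and of the minimizer chosen.

As $W\to\infty$, the two arguments of $\varphi$ in each term tend to infinity and differ by a bounded amount. Since $\varphi'\to0$, the right side tends to zero. Hence $e\to0$, uniformly over global minimizers, and $\|\mathrm D_{i^*}(\mathbf f_W+e)\|\to t$. ∎

### E. Proofs of Corollary 1 and Example 1

Theorem 1 gives $\theta^*\ge\theta$. Theorem 2 gives $\theta^*\le t$ whenever $8\beta\omega(t)<p$. By continuity,

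$$\frac{\varphi(\theta^*)}{(\theta^*)^2}\ge\omega(\theta^*)\ge\frac p{8\beta}=\frac1{800}\,\frac{\varphi(\theta)}{\theta^2}.$$

By (4) and (5), $\theta\ge\tau$. So H2 yields $(\theta^*/\theta)^{7/4}\le800$, which proves (7).

Statement (i) follows from (6) and Theorem 2.

For (f2) and (f3), $\omega(t)<\alpha^2$ for all $t>0$. Theorem 2 therefore gives $\theta^*=0$ when $8\beta\alpha^2\le p$. For each of these PFs, $\omega(\tau)/\alpha^2$ is a positive absolute constant, so (4) holds when $\beta\alpha^2\ge Cp$. The explicit bounds for (f2) follow from (5) with $\varphi(\theta)\ge\varphi(\tau)=3/4$, and from Theorem 2 with $\omega(t)<t^{-2}$.

For Example 1, let $U$ and $V$ be the left and right halves of the image. Put $\mathbf f^*=t\mathbf 1_V$ and $\mathbf g=\mathbf f^*+\beta\varphi'(t)(\mathbf 1_V-\mathbf 1_U)/m$. Discarding the differences between rows does not increase $J$ and leaves $J(\mathbf f^*)$ unchanged. The computation leading to (23), applied to each row, gives

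$$J(\mathbf f^*+e)-J(\mathbf f^*)\ge\sum_{k=1}^n\Big(\|e_k\|^2+\beta\big[\varphi(|\delta_k|)-\varphi(t)-\varphi'(t)(\delta_k-t)\big]\Big).$$

Here $e_k$ is row $k$ of $e$, and $\delta_k$ is the difference of the two half-row means of $\mathbf f^*+e$. We have $(\delta_k-t)^2\le4\|e_k\|^2/m$. By Taylor's formula, the sum is nonnegative for small $e$ if $2\beta|\varphi''(t)|<m$. ∎

### F. Proof of Theorem 3

We use a direction whose differences agree in sign with those of $\hat{\mathbf f}$, as is done in [6] for anisotropic energies.

Fix $j\in\hat I_1$. Choose $\lambda$ strictly between the two values that define a component of $z_j$ of largest modulus, and let $v=s\mathbf 1_{\{\hat{\mathbf f}>\lambda\}}$. Then $\|\mathrm D_iv\|\le\sqrt2s$ and $\langle\nu_i,\mathrm D_iv\rangle\ge0$ for all $i\in\hat I_1$, while $\langle\nu_j,\mathrm D_jv\rangle\ge s/\sqrt2$. By (8) and (11),

$$\frac{s\,\varphi'(t_j)}{\sqrt2}\le p\,\varphi(\sqrt2s)+\frac{p\|H\|^2s^2}{\beta}.$$

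This is the first assertion. For $\varphi(t)=t^\alpha$ and $R=\infty$, take $s=(\beta/\|H\|^2)^{1/(2-\alpha)}$. Then $\alpha t_j^{\alpha-1}\le4p\,s^{\alpha-1}$, which is the second. ∎
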